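# How Far Beyond Realizability? Rigidity of Sign Agreement in Offline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based active learners fit a model on the region where they query, and classify by its sign. Recent work replaces realizability with the assumption that the best fit on every region has the sign of the Bayes classifier. This appears to leave the values of the regression function almost free.

We show that for standard classes on continuous inputs, it forces realizability. For least squares over polynomials of degree $k$ in at least two variables, misspecification $\kappa$ always produces a region of mass $\Omega(\kappa^{1/k})$ whose fit misclassifies a constant fraction of the population, including mass $\Omega(\kappa^{2+1/k})$ of the region itself. Both exponents are optimal, even under Massart noise. So is the norm $L^{2+1/k}$ in which $\kappa$ is measured.

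For linear regression on the cube, we obtain constants independent of the dimension. We also prove exact rigidity for Gaussian and Matérn kernel balls of every radius, and we characterize the assumption for constrained linear classes on connected domains.

## 1 Introduction

An active learner changes the distribution of its own training data. Under realizability this is harmless, because one function minimizes squared loss on every query region. Without realizability, the minimizer moves with the region.

Aiyer, Ganju, Sridharan and Sriraman [1] allow it to move, as long as its classifications do not change. Their *expressivity assumption* asks that the best fit on every region have the Bayes sign there, and retain a fixed fraction of the true confidence. They propose it as a generalization of $\epsilon$-realizability, which asks for a model uniformly close to the truth. Under a hard margin, a whole open set of models has the correct signs, so there seems to be ample slack. We ask: *how much misspecification does sign agreement on every region actually permit?*

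We give three answers. None uses the confidence part of the assumption.

- **Polynomials (Theorem 3.1).** For linear or polynomial least squares in two or more variables, under mild conditions on the input density, it permits none. If agreement is required only on regions of mass at least $\epsilon$, the tolerance for degree $k$ is of order $\epsilon^k$. Misspecification $O(\epsilon^k)$ in $L^{2+1/k}$ is necessary. Under Massart noise, misspecification $c\epsilon^k$ in $L^\infty$ is sufficient.
- **High dimension (Theorem 3.2).** For linear regression on the cube, the necessary condition holds in $L^2$ with a dimension-free constant.
- **Bounded classes (Theorem 3.3).** On connected domains, sign agreement is equivalent to realizability for standard kernel balls and for the class of all affine conditional probabilities. For general constrained linear classes, it is equivalent to realizability after pointwise clipping.

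These results concern the scope of the assumption, and do not contradict guarantees proved under it. An algorithm needs agreement only on the regions it visits, and we do not claim that it visits ours.

### 1.1 Related Work

Hanneke and Yang [9] and Zhu and Nowak [13] analyze regression-based active learning under realizability, and [13] also treats small misspecification. Ganju et al. [8] extend [1] to multiclass problems and other losses. The nonrealizable example in [1] is one-dimensional, and the one in [8] is supported on the points $\pm e_i$. We know of no earlier converse to their assumption.

The closest result is due to Buja et al. [6]: a least-squares fit is *unchanged* by every reweighting of the inputs exactly when the model is well specified. They also express this through influence functions, an idea we borrow. Their argument starts from an exact invariance, which sign agreement with a margin does not provide. Indeed, the analogous statement for signs is false in one dimension (Example 2.3).

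Robustness audits [2, 3] ask whether deleting observations can reverse a regression conclusion. Those deletions may depend on the realized responses, so they can succeed in well-specified models. Our regions are sets of inputs.

The role of the second dimension is reminiscent of Mairhuber's theorem on interpolation [10]. We pass from lines to the whole space as in low-degree testing [11], using Brudnyi's Whitney inequality [4].

## 2 Learning Framework

| Symbol | Meaning |
|---|---|
| $\mu$ | input distribution on $\mathcal X\subset\mathbb R^d$ |
| $\eta,\ h$ | $\eta(x)=\mathbb E[y\mid x]$ and $h=\operatorname{sign}\eta$ |
| $V_k$ | polynomials of total degree at most $k$ |
| $\operatorname{dist}_q$ | distance in $L^q(\mu)$ |
| $\operatorname{Err}(f)$ | the set $\{x:f(x)\eta(x)<0\}$ |
| $B_r$ | the ball of radius $r$ about the origin |

Table 1: **Notation.**

### 2.1 Problem Setting

Labels lie in $\{-1,+1\}$. We center predictions at zero, which is an affine change from the convention of [1]. Throughout, $\mu$ has a density and $\eta\ne0$ almost everywhere.

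A *region* is a measurable set of positive mass. Given a class $\mathcal F$ and a weight function $w\ge0$, a *fit* is a minimizer
$$f_w\in\operatorname*{argmin}_{f\in\mathcal F}\int w\,(f-\eta)^2\,d\mu .$$
Equivalently, it minimizes the weighted expected squared loss against $y$. We write $f_Q$ when $w=\mathbb 1_Q$. The problem is *realizable* if $\eta$ agrees almost everywhere with a member of $\mathcal F$.

### 2.2 Sign Agreement

**Assumption 2.1** (Sign agreement). *For every region $Q$, every fit satisfies $\mu(Q\cap\operatorname{Err}(f_Q))=0$.*

This follows from the first clause of the expressivity assumption [1, Assumption 2.8], read with the squared loss of $f$ as in the analysis there and in [8]. The second clause requires $|f_Q|\ge\alpha|\eta|$ on $Q$.

**Definition 2.2.** *An instance is $L$-regular if $\mathcal X\subseteq B_L$, the density of $\mu$ is at most $L$ everywhere and at least $1/L$ on some ball of radius $1/L$, and each Bayes class has mass at least $1/L$.*

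The support may be disconnected, and the two classes may be far apart.

### 2.3 Where Sign Agreement Exceeds Realizability

The following examples show why our theorems need their hypotheses.

**Example 2.3** (One dimension). Let $\mu$ be uniform on $\{1/2\le|x|\le1\}$, let $\mathcal F=V_k$, and let $\eta=x/2+2^{-k-5}x^{k+1}$. The residual $\eta-f_Q$ is $2^{-k-5}$ times a monic orthogonal polynomial of degree $k+1$, whose roots lie in $[-1,1]$. Hence $|\eta-f_Q|\le1/16\le|\eta|/2$, and expressivity holds with $\alpha=1/2$. By Theorem 3.1, appending one irrelevant uniform coordinate destroys it.

**Example 2.4** (A small class on a disconnected support). Let $\mu$ be uniform on the unit discs about $\pm5e_1$ in $\mathbb R^2$, and let $\mathcal F=\{b+\langle a,x\rangle:b^2+|a|^2\le1/200\}$. Take any $\eta$ with the sign of $x_1$ and $|\eta|\ge1/2$. Every residual has sign $h$, so the fitted $(b,a)$ is a positive multiple of $\int_Q|\eta-f_Q|\,h(x)\,(1,x)\,d\mu$. Since $h(x)h(x')(1+\langle x,x'\rangle)>0$ on the support, sign agreement holds.

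**Example 2.5** (Lipschitz functions). Let $\mathcal F$ consist of the $1$-Lipschitz functions from $[-1,1]^d$ to $[-1,1]$. Let $\eta$ be any measurable function lying between $x_1/2$ and $x_1$. Truncating a model between these two functions keeps it in $\mathcal F$ and reduces its loss wherever it changes. Hence expressivity holds with $\alpha=1/2$.

## 3 Rigidity of Sign Agreement

### 3.1 Overview of the Construction

Consider a slab of width $\epsilon$ around a hyperplane $\{s=0\}$. The polynomial $s^k$ has size $\epsilon^k$ there. A residual of size $\kappa$ can therefore be reweighted to move the fitted coefficient of $s^k$ by about $\kappa/\epsilon^k$. There are two cases.

- **Case 1: (The coefficient can be made large)** The fit is then wrong on a constant fraction of the population. We can add mass of order $\epsilon^{2k+1}$ from that set to the slab without correcting the fit. This violates sign agreement.
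- **Case 2: (It cannot, for any slab)** Then $\eta$ is nearly polynomial around each hyperplane. When $d\ge2$, every line lies in a hyperplane. So $\eta$ is nearly polynomial along lines, and hence globally.

We construct weights and then convert them into regions. For a constant $c_0>0$ fixed in the lemmas, call $w:\mathcal X\to[0,1]$ *$\epsilon$-misleading* if its fit $g$ over all of $V_k$ satisfies
$$\int w\,d\mu\ge c_0\epsilon,\qquad \int_{\operatorname{Err}(g)}w\,d\mu\ge c_0\epsilon^{2k+1},\qquad \mu(\operatorname{Err}(g))\ge c_0 .$$

### 3.2 Analysis

**Theorem 3.1.** *Let $d\ge2$, $k\ge1$ and $p=2+1/k$. There are positive constants $c,C,R$, depending only on $d,k,L$, such that the following hold for every $L$-regular instance and every $\mathcal F\subseteq V_k$.*

*(a) Let $\rho=\|\eta\|_\infty$, and suppose $\mathcal F$ contains every $f\in V_k$ with $\sup_{\mathcal X}|f|\le R\rho$. If $\kappa=\operatorname{dist}_p(\eta,V_k)/\rho>0$, then some region $Q$ has a unique fit and satisfies*
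$$\mu(Q)\ge c\kappa^{1/k},\qquad \mu(Q\cap\operatorname{Err}(f_Q))\ge c\kappa^{2+1/k},\qquad \mu(\operatorname{Err}(f_Q))\ge c .$$
*In particular, Assumption 2.1 is equivalent to realizability.*

*(b) Suppose instead that $|\eta|\ge\gamma>0$ almost everywhere, and that $\|\eta-f_0\|_\infty\le\kappa\gamma$ for some $f_0\in\mathcal F$ and $\kappa\le1/4$. Then expressivity holds with $\alpha=1/2$ on every region of mass at least $C\kappa^{1/k}$. Moreover, every region satisfies $\mu(Q\cap\operatorname{Err}(f_Q))\le C\kappa^{2+1/k}$.*

*(c) Neither exponent in (a) can be decreased, and $\operatorname{dist}_p$ cannot be replaced by $\operatorname{dist}_q$ for any $q>p$.*

Part (a) covers ordinary least squares and all sufficiently large norm balls. It covers the $[-1,1]$-valued polynomials when $\rho\le1/R$. Example 2.4 shows that some condition on the size of $\mathcal F$ is needed.

*Proof.* **(a)** Divide $\eta$ and $\mathcal F$ by $\rho$, and use the coordinates of Lemma 4.2. Write $\|f\|=\sup_{B_L}|f|$, and take $R$ and $\delta_*$ from Lemma 4.3. Suppose that $\epsilon\le\delta_*$ and that no $\epsilon$-misleading weight has a fit of norm at most $R$. We show that $\kappa\le C_*\epsilon^k$.

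Brudnyi's theorem [4] states that
$$\inf_{f\in V_k}\|\eta-f\|_{L^p(B_1)}\le C\sup_{\zeta\in\mathbb R^d}\|\Delta_\zeta^{k+1}\eta\|_{L^p}.$$
Here $\Delta_\zeta$ is the difference operator with step $\zeta$. The norms use Lebesgue measure, and the one on the right is over $\{x:x,\ x+(k+1)\zeta\in B_1\}$. Lemma 4.4 bounds the right side by $C\epsilon^k$. Fix $f\in V_k$ with $\|\eta-f\|_{L^p(B_1)}\le C\epsilon^k$.

To extend this estimate, cover $B_L$ by boundedly many balls of radius $1/2$. Let $P$ be one of them, with center $r\omega$, where $|\omega|=1$. Put $b_j=j/(2k)-r$ for $0\le j\le k$, so that $P+b_j\omega\subseteq B_1$. Lagrange interpolation gives bounded coefficients $\ell_j$ for which
$$Dq(x)=q(x)-\sum_j\ell_j\,q(x+b_j\omega)$$
vanishes for all $q\in V_k$. Each translate of $\mu|_P$ by $b_j\omega$ is at most $L^2\mu$. Lemma 4.4 therefore gives $\|D\eta\|_{L^p(\mu|_P)}\le C\epsilon^k$. Since
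$$(\eta-f)(x)=D\eta(x)+\sum_j\ell_j\,(\eta-f)(x+b_j\omega),$$
summing over the balls proves $\kappa\le C_*\epsilon^k$.

We may assume $C_*\ge\delta_*^{-k}$. As $\kappa\le1$, the value $\epsilon=(\kappa/2C_*)^{1/k}$ is at most $\delta_*$, and it violates the bound just proved. Hence some $\epsilon$-misleading weight has a fit $g$ with $\|g\|\le R$, and thus $g\in\mathcal F$. Lemma 4.1(i) supplies the region.

Assumption 2.1 therefore forces $\eta\in V_k$. By equivalence of norms on $V_k$, it forces $\eta\in\mathcal F$ once $R$ is large enough. The converse is immediate.

**(b)** The Remez inequality of [5] states that $\sup_{B_L}|q|\le(4d|B_L|/|E|)^k\sup_E|q|$ for $q\in V_k$ and $E\subseteq B_L$, where $|\cdot|$ denotes volume. Take $q=f_Q-f_0$. Optimality gives
$$\int_Q(f_Q-\eta)^2d\mu\le\kappa^2\gamma^2\mu(Q),\tag{1}$$
so $\int_Qq^2d\mu\le4\kappa^2\gamma^2\mu(Q)$. Thus $|q|\le3\kappa\gamma$ on a set of volume at least $\mu(Q)/2L$, and $\sup_{B_L}|q|\le C\kappa\gamma/\mu(Q)^k$.

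If $\mu(Q)\ge C'\kappa^{1/k}$, it follows that $|f_Q-\eta|\le\gamma/2\le|\eta|/2$ almost everywhere. This gives both clauses of expressivity. For smaller regions, note that $|f_Q-\eta|\ge\gamma$ on $\operatorname{Err}(f_Q)$. By (1), the error mass in $Q$ is at most $\kappa^2\mu(Q)\le C'\kappa^{2+1/k}$.

**(c)** Let $\mathcal F=V_k$, and start from a regular instance whose regression function $f_0\in V_k$ satisfies $\gamma\le|f_0|\le1/2$ almost everywhere. Take $\eta=f_0+t\xi$, where $\xi\notin V_k$ is bounded and $t\to0$. The quantities $\kappa$ in (a) and (b) are both of order $t$, so the exponents are optimal.

Next take $\eta=f_0+\frac\gamma2\mathbb 1_E$, where $\mu(E)=\theta\to0$. Comparing $f_Q$ with $f_0$ gives $\mu(Q\cap\operatorname{Err}(f_Q))\le\theta$ for every $Q$. For finite $q$, the best approximation to $\mathbb 1_E$ from $V_k$ has $L^q$ norm at most $2\theta^{1/q}$, so it is eventually below $1/2$ on all of $\mathcal X$. Hence $\operatorname{dist}_q(\eta,V_k)\ge\gamma\theta^{1/q}/4$. Part (a) with $\operatorname{dist}_q$ would give $\theta\ge c'\theta^{p/q}$, which fails for $q>p$. It then fails for $q=\infty$ too. □

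The constants above depend on $d$. For linear regression on the cube, this dependence can be removed.

**Theorem 3.2.** *Let $\mu$ be uniform on $[-1,1]^d$ with $d\ge4$, let $\mathcal F=V_1$, and suppose each Bayes class has mass at least $m$. If $\kappa=\operatorname{dist}_2(\eta,V_1)>0$, then some region satisfies*
$$\mu(Q)\ge c\kappa,\qquad\mu(Q\cap\operatorname{Err}(f_Q))\ge c\kappa^3,\qquad\mu(\operatorname{Err}(f_Q))\ge c,$$
*where $c>0$ depends only on $m$.*

*Proof.* Take $K$, $M$ and the three coordinates from Lemma 4.5. As before, it suffices to show that $\kappa\le C\epsilon$ whenever $\epsilon\le1/(4M)$ and no weight is $\epsilon$-misleading. Fix one of the three coordinates, $i$.

Project a uniform point of the sphere $S^2$ onto three coplanar unit vectors at mutual angles $120^\circ$. The three projections are uniform on $[-1,1]$ and sum to zero. Independent copies of this triple give vectors $Y_1,Y_2,Y_3$, each uniform on $[-1,1]^{d-1}$, that sum to zero.

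Draw $x_i$ independently, and let $G=\sum_{j=1}^3\eta(x_i,Y_j)$. Define $G'$ using the same $x_i$ and an independent triple. If $\eta$ is replaced by the function $\eta_\sigma$ of Lemma 4.5, the two sums coincide. Hence
$$\mathbb P(|G-G'|\ge6K\sigma)\le6(\epsilon/\sigma)^3$$
for each dyadic $\sigma\in[M\epsilon,1/4]$. Since $|G-G'|\le6$, summing over these scales gives $\mathbb E(G-G')^2\le C\epsilon^2$.

Let $\hat\eta_n$, for $n\in\mathbb N_0^d$, be the coefficients of $\eta$ in the orthonormal product Legendre basis. By the addition formula for spherical harmonics, conditioning one projection on another multiplies the Legendre polynomial $P_l$ by $P_l(-1/2)$. Therefore
$$\mathbb E(G-G')^2=6\sum_{n:\ |n|>n_i}\hat\eta_n^2\Big(1+2\prod_{j\ne i}P_{n_j}(-1/2)\Big).$$

The values $P_l(-1/2)$ for $l=1,2,3$ are $-1/2$, $-1/8$ and $7/16$. For $l\ge4$, Bernstein's bound $P_l(\cos\vartheta)^2<2/(\pi l\sin\vartheta)$ [12, Theorem 7.3.3] gives $|P_l(-1/2)|<7/16$. So every term is nonnegative, and the bracket is at least $1/8$ when $|n|-n_i\ge2$.

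Every $n$ with $|n|\ge2$ satisfies $|n|-n_i\ge2$ for at least one of the three coordinates. Adding the three estimates gives $\kappa^2=\sum_{|n|\ge2}\hat\eta_n^2\le C\epsilon^2$. □

On connected domains, no lower bound on the radius of the class is needed.

**Theorem 3.3.** *Let $\mathcal X$ be the closure of a bounded connected open set $\Omega$. Suppose that $\mu(\Omega)=1$, that the density is positive on $\Omega$, and that both Bayes classes have positive mass.*

*(a) Let $\mathcal F$ be a compact convex set of affine functions, of dimension at least two, with $0$ in its relative interior. Let $\bar\eta(x)$ be the point of $\{f(x):f\in\mathcal F\}$ nearest to $\eta(x)$. Then Assumption 2.1 holds if and only if $\bar\eta\in\mathcal F$.*

*(b) Let $\mathcal F$ be a closed ball of positive radius about $0$ in the reproducing kernel Hilbert space $\mathcal H$ of a continuous, pointwise positive kernel $\mathcal K$. Suppose $\mathcal H$ is dense in $L^2(\mu)$. Then Assumption 2.1 holds if and only if $\eta\in\mathcal F$.*

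For the class of all $[-1,1]$-valued affine functions, $\bar\eta=\eta$, so (a) gives exact realizability. Part (b) covers Gaussian, Laplace and Matérn kernels.

*Proof.* If $\bar\eta\in\mathcal F$, it minimizes the loss pointwise and satisfies $\bar\eta\eta\ge0$. This proves sufficiency in (a), and sufficiency in (b) is immediate.

For necessity, call a weight *admissible* if it is bounded above and bounded away from zero. By Lemma 4.1(ii), every admissible weight has a unique fit, and $f_w\eta\ge0$ almost everywhere.

**(a)** A nonzero affine function with the sign of $\eta$ changes sign in $\Omega$, so its zero hyperplane meets $\Omega$. Any two such functions have the same zero hyperplane. Hence all admissible fits lie on one line $\ell$ through the origin of $U=\operatorname{span}\mathcal F$.

We may assume $\eta\notin\mathcal F$. Fix an admissible $w$, put $r=\eta-f_w$, and define $\Gamma:L^\infty(\mu)\to U^*$ by
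$$\Gamma(w')(q)=\int w'rq\,d\mu .$$
This map is onto, because no nonzero $q\in U$ vanishes almost everywhere on $\{r\ne0\}$. Let $N\subset U^*$ be the normal cone of $\mathcal F$ at $f_w$. For admissible $w'$, we have $f_{w'}=f_w$ exactly when $\Gamma(w')\in N$.

Let $\xi\in U^*$ be small and vanish on $\ell$. There is an admissible $w'$ with $\Gamma(w')=\Gamma(w)+\xi$. Then $f_w$ satisfies the optimality condition for $w'$ over $\mathcal F\cap\ell$. Since $f_{w'}$ lies in that set, $f_{w'}=f_w$. Thus $\Gamma(w)+\xi\in N$ for all such $\xi$.

Because $\mathcal F$ has interior in $U$, the cone $N$ contains no line. As $\dim U\ge2$, it follows that $\Gamma(w)\ne0$. Since $0$ is interior, $\Gamma(w)(f_w)=\max_{\mathcal F}\Gamma(w)>0$. So $\Gamma(w)$ and the functionals $\xi$ together span $U^*$, and the cone $N$ contains a neighborhood of $\Gamma(w)$.

The map $w\mapsto f_w$ is therefore locally constant on the convex set of admissible weights. It has a single value $f^*$. Optimality for every $w$ gives $(\eta-f^*)(f-f^*)\le0$ almost everywhere, for each $f\in\mathcal F$. Taking a countable dense set of $f$ shows that $f^*=\bar\eta$ almost everywhere.

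**(b)** The supports of the two Bayes classes are closed and cover the connected set $\mathcal X$, so they share a point $x_0$. By continuity, every admissible fit vanishes at $x_0$.

Let $f=f_{\mathcal X}$ and $r=\eta-f$, and suppose $Z=\{r\ne0\}$ has positive mass. The optimality conditions give $\lambda\ge0$ with
$$\int rq\,d\mu=\lambda\langle f,q\rangle_{\mathcal H}\qquad\text{for all }q\in\mathcal H.$$
Density of $\mathcal H$ forces $\lambda>0$, so $f$ is on the boundary of the ball. The same conditions hold for $w=\mathbb 1_Z+\theta\mathbb 1_{Z^c}$, for any $\theta\in(0,1]$.

Define $T$ by $\langle Tq,q'\rangle_{\mathcal H}=\int wqq'\,d\mu$, and perturb $w$ to $w+t\varphi$ with $\varphi$ bounded. The linearization of the optimality conditions and the norm constraint is
$$\langle(T+\lambda)\dot f,q\rangle_{\mathcal H}+\dot\lambda\langle f,q\rangle_{\mathcal H}=\int\varphi rq\,d\mu,\qquad\langle\dot f,f\rangle_{\mathcal H}=0 .$$
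This system is invertible because $T+\lambda\succeq\lambda I$ and $f\ne0$. The implicit function theorem gives a differentiable solution for small $t$. Its multiplier stays positive, so it is the fit, and $\dot f(x_0)=0$.

Let $z\in f^\perp$ solve $\langle(T+\lambda)z,q\rangle_{\mathcal H}=q(x_0)$ for all $q\in f^\perp$. Then $\int\varphi rz\,d\mu=\dot f(x_0)=0$ for every $\varphi$. Hence $z=0$ almost everywhere on $Z$, and
$$\langle\mathcal K(x_0,\cdot)-\lambda z,q\rangle_{\mathcal H}=\theta\int_{Z^c}zq\,d\mu\qquad\text{for all }q\in f^\perp .$$
Now $\mathcal K(x_0,\cdot)\in f^\perp$ because $f(x_0)=0$, and $\|z\|_{\mathcal H}\le\|\mathcal K(x_0,\cdot)\|_{\mathcal H}/\lambda$. It follows that $\|\mathcal K(x_0,\cdot)-\lambda z\|_{\mathcal H}=O(\theta)$. Letting $\theta\to0$ shows that $\mathcal K(x_0,\cdot)$ vanishes almost everywhere on $Z$, which contradicts positivity. □

## 4 Intermediate Lemmas

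### 4.1 From Weights to Regions

We use Lyapunov's theorem in the following form [7]. If $\mu$ is nonatomic, $0\le w\le1$, and $\psi_1,\dots,\psi_n$ are integrable, then some measurable $Q$ satisfies $\int_Q\psi_j\,d\mu=\int w\psi_j\,d\mu$ for all $j$.

**Lemma 4.1.** *(i) Let $w:\mathcal X\to[0,1]$ have positive integral, and let $g$ be its fit over $V_k$. Then $g$ is the unique fit over $V_k$ on a region $Q$ with $\mu(Q)=\int w\,d\mu$ and $\mu(Q\cap\operatorname{Err}(g))=\int_{\operatorname{Err}(g)}w\,d\mu$.*

*(ii) In either setting of Theorem 3.3, Assumption 2.1 implies that every admissible weight has a unique fit, and that $f_w\eta\ge0$ almost everywhere.*

*Proof.* For (i), apply Lyapunov's theorem to $1$, to $\mathbb 1_{\operatorname{Err}(g)}$, and to $(\eta-g)q$ for $q$ in a basis of $V_k$. This preserves both masses and the normal equations. The fit is unique because nonzero polynomials vanish only on null sets.

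For (ii), scale $w$ so that $w\le1$. The class $\mathcal F$ is convex and compact in $C(\mathcal X)$, and $\mu$ has full support, so the fit exists and is unique. The family
$$\Psi=\{1\}\cup\{(f-\eta)^2,\ (f\eta)_-:f\in\mathcal F\}$$
is compact in $L^1(\mu)$. Applying Lyapunov's theorem to finer and finer nets gives regions $Q_j$ with $\sup_{\psi\in\Psi}|\int(\mathbb 1_{Q_j}-w)\psi\,d\mu|\to0$. Any limit point $f$ of the fits $f_{Q_j}$ minimizes the $w$-weighted loss and satisfies $\int w(f\eta)_-\,d\mu=0$. □

### 4.2 Slab Lemmas

From here on, all fits are over $V_k$, and $|\eta|\le1$. In Lemmas 4.2–4.4, the instance is $L$-regular and constants depend only on $d,k,L$.

**Lemma 4.2.** *After a translation, a bounded dilation and an increase of $L$, we have $\mathcal X\subseteq B_L$, and the density is at most $L$ everywhere and at least $1/L$ on $B_4$. Moreover, there are constants $\beta,\tau\in(0,1)$ such that, for all $s(x)=\langle u,x\rangle-t$ with $|u|=1$ and $|t|\le2$, and for either sign,*
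$$\mu\{\pm hs^k\le-2\beta\}\ge\tau .$$

*Proof.* Let $B$ be the ball in Definition 2.2, and consider balls $B'\subset B$ of half its radius. Call a hyperplane *central* for $B'$ if it passes within half the radius of $B'$ from its center. For a suitable constant $\tau\le1/(2L)$, every central hyperplane leaves mass at least $4\tau$ of $B'$ on each side.

We choose $B'$ so that $\mu\{h\ne\operatorname{sign}(\pm s^k)\}\ge2\tau$ whenever $\{s=0\}$ is central. For even $k$, any $B'$ works. For odd $k$, any $B'$ works unless some nonconstant affine $s_0$ has $\mu\{h\ne\operatorname{sign}s_0\}<2\tau$. In that case, choose $B'$ on one side of $\{s_0=0\}$. Then $\operatorname{sign}(\pm s)$ differs from $\operatorname{sign}s_0$ on mass at least $4\tau$, and hence from $h$ on mass at least $2\tau$.

Map $B'$ to $B_4$. Using the upper bound on the density, choose $\beta$ with $\mu\{|s|^k<2\beta\}\le\tau$ for all such $s$. □

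**Lemma 4.3.** *There are constants $R,c_0,\delta_*>0$ and $M,C_1\ge1$ with the following property. Suppose that $\epsilon\le\delta_*$ and that no $\epsilon$-misleading weight has a fit with $\|g\|\le R$. Then for every $s$ as in Lemma 4.2, some $f\in V_k$ satisfies*
$$\int_{|s|\ge M\epsilon}\big(|\eta-f|-C_1|s|^k\big)_+\,|s|^k\,d\mu\le C_1\epsilon^{2k+1}.$$

*Proof.* Use coordinates $(\langle u,x\rangle,x^\perp)$. Let $a(f)$ be the coefficient of $\langle u,x\rangle^k$ in $f$, and define the seminorm $\operatorname{low}(f)=\|f-a(f)s^k\|$.

**Norms on a slab.** For $|t'|\le3$ and $\delta\le1/2$, put
$$s'=\langle u,x\rangle-t',\qquad S=\{|s'|\le\delta\},\qquad\nu=\mu/\delta^{2k+1},\qquad[f]^2=\int_Sf^2\,d\nu .$$
The set $S\cap\{|x^\perp|\le1\}$ lies in $B_4$, so $\mu(S)\asymp\delta$. Write $f=\sum_j(s')^j\phi_j(x^\perp)$. Rescaling $s'$ by $\delta$ and using equivalence of norms gives $[f]\asymp\sum_j\delta^{j-k}\|\phi_j\|$. Consequently, on $B_L$,
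$$|f|\le C[f]\max(|s'|,\delta)^k,\qquad|a(f)|+\|f\|\le C[f],\qquad\|f-a(f)(s')^k\|\le C\delta[f].\tag{2}$$

Let $z\in V_k$ satisfy $a(q)=\frac12\int_Szq\,d\nu$ for all $q\in V_k$. Taking $q=z$ and $q=(s')^k$ shows that $[z]\asymp1$ and $a(z)=[z]^2/2\asymp1$. Where $|s'|\ge\delta$, the remaining terms of $z$ are at most $C\delta|s'|^{k-1}$. So for a constant $M\ge1$,
$$|z|\asymp|s'|^k\quad\text{on }B_L\cap\{|s'|\ge M\delta\}.\tag{3}$$

We use only slabs with $\epsilon\le\delta\le\delta_*\le1/(4M)$ and $|t'-t|\le4M\delta$. For these, (2) also gives
$$\operatorname{low}(f)\le C\delta[f].\tag{4}$$
The remaining constants are chosen in the order $J,K,\delta_*,A,R,b,c_0$, with $J,K\ge1$ and $A\ge2/\beta$. The symbols $c,C$ do not depend on them.

**Step 1: the leading coefficient is bounded.** *Suppose $\frac12\mathbb 1_S\le w\le\frac34$, and the fit $g$ of $w$ satisfies $\|g\|\le R-1$ and $\operatorname{low}(g)\le\beta A$. Then $|a(g)|\le A$.*

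Otherwise, Lemma 4.2 gives a set $T$ of mass at least $\tau$ on which $hg\le-2\beta A+\beta A\le-2$. Let $w'=w+b\epsilon^{2k+1}\mathbb 1_T$, with $b\le1/4$, and let $g+e$ be its fit. The normal equations give
$$\tfrac12[e]^2\le\int w'e^2\,d\nu=\int(w'-w)(\eta-g)e\,d\nu\le bR\|e\| .$$
By (2), $\|e\|\le CbR$, which is at most $1$ for small $b$. So $g+e$ has norm at most $R$ and errs throughout $T$. For small $c_0$, this makes $w'$ misleading, a contradiction.

**Step 2: the residual at one scale.** *Suppose the fit $f$ on $S$ satisfies $|a(f)|\le A$ and $\operatorname{low}(f)\le\beta A/2$. Then $r=\eta-f$ satisfies*
$$\int_{|s'|\ge M\delta}\big(|r|-KA|s'|^k\big)_+|s'|^k\,d\nu\le8JA.\tag{5}$$

Suppose not. Split $\{|s'|\ge M\delta,\ |r|\ge KA|s'|^k\}$ by the sign of $rz$. One part $E$ has $\int_E|r||s'|^kd\nu>4JA$. Choose $v=\theta\mathbb 1_E$, with $\theta\le1/4$, so that
$$\int v|r||s'|^k\,d\nu=JA,\qquad\text{and hence}\qquad\int v|s'|^{2k}\,d\nu\le J/K .$$
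The fit $f+e$ of the weight $\frac12\mathbb 1_S+v$ satisfies
$$\tfrac12\int_Seq\,d\nu+\int veq\,d\nu=\int vrq\,d\nu\qquad\text{for all }q\in V_k.\tag{6}$$
Taking $q=e$ and using (2) gives $[e]\le CJA$. Taking $q=z$ and using (2) and (3) gives
$$|a(e)|\ge cJA-C[e]J/K\ge cJA-CJ^2A/K\ge3A,$$
where we choose first $J$ and then $K$ large.

On the other hand, (4) gives $\operatorname{low}(f+e)\le\beta A/2+C\delta_*JA\le\beta A$ for small $\delta_*$. Also $\|f+e\|\le CJA\le R-1$ for large $R$. Step 1 now gives $|a(f+e)|\le A$, so $|a(e)|\le2A$, a contradiction.

**Step 3: descent to width $\epsilon$.** Choose $N$ with $2^N\epsilon\in(\delta_*/2,\delta_*]$. For $0\le i\le N$, let $S_i$ be the slab with
$$\delta_i=2^{N-i}\epsilon,\qquad t_i=t+4M(\delta_i-\epsilon),$$
and let $f_i$ be its fit. We show by induction that every $f_i$ meets the hypotheses of Step 2.

Since $|\eta|\le1$, we have $[f_0]\le C\delta_*^{-k}$ on $S_0$. Choose $A$ so large that $|a(f_0)|\le A$ and $\operatorname{low}(f_0)\le\beta A/4$.

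Suppose the hypotheses hold for all $j\le i$. On $S_{j+1}$ we have $M\delta_j\le|\langle u,x\rangle-t_j|\le3M\delta_j$, so (5) gives
$$\int_{S_{j+1}}|\eta-f_j|\,d\mu\le C(J+K)A\,\delta_j^{k+1}.$$
The difference $e=f_{j+1}-f_j$ satisfies $\int_{S_{j+1}}e^2d\mu=\int_{S_{j+1}}e(\eta-f_j)\,d\mu$. By (2), $[e]\le C(J+K)A$ in the norm of $S_{j+1}$. Summing (4) over $j\le i$ gives
$$\operatorname{low}(f_{i+1})\le\beta A/4+C(J+K)A\delta_*\le\beta A/2$$
for small $\delta_*$. Also $\|f_{i+1}\|\le\|f_i\|+C(J+K)A\le R-1$ for large $R$, since $\|f_i\|\le CA$. Step 1, with $w=\frac12\mathbb 1_{S_{i+1}}$, gives $|a(f_{i+1})|\le A$.

This completes the induction. Inequality (5) for $S_N$ is the claim. □

The next lemma is the only place where $d\ge2$ is needed.

**Lemma 4.4.** *Assume the hypotheses of Lemma 4.3. Let $|\omega|=1$, and let $Dq(x)=\sum_jc_j\,q(x+b_j\omega)$ vanish on $V_k$, where $\sum_j|c_j|\le H$. Let $\pi$ be a measure whose translate by each $b_j\omega$ is at most $H\mu$. Suppose the line $x+\mathbb R\omega$ meets $B_1$ for $\pi$-almost every $x$. Then $\|D\eta\|_{L^p(\pi)}\le C_H\epsilon^k$, where $p=2+1/k$.*

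*Proof.* Choose a unit vector $u\perp\omega$. For $|t|\le2$, let $s=\langle u,x\rangle-t$, and take $f$ from Lemma 4.3. Since $D\eta=D(\eta-f)$ and $s$ is constant in direction $\omega$,
$$\big(|D\eta|-HC_1|s|^k\big)_+(x)\le\sum_j|c_j|\,\big(|\eta-f|-C_1|s|^k\big)_+(x+b_j\omega).$$
Multiply by $|s|^k\mathbb 1\{|s|\ge M\epsilon\}$ and integrate against $\pi$. By Lemma 4.3, the result is at most $H^2C_1\epsilon^{2k+1}$.

Now integrate over $t\in[-2,2]$. For $\pi$-almost every $x$ we have $|\langle u,x\rangle|\le1$, so $s(x)$ sweeps out all of $[0,1]$. Thus
$$\int\!\!\int_{M\epsilon}^1\big(|D\eta(x)|-HC_1\sigma^k\big)_+\sigma^k\,d\sigma\,d\pi(x)\le4H^2C_1\epsilon^{2k+1}.$$
Put $\sigma_x=(|D\eta(x)|/2HC_1)^{1/k}\le1$. If $\sigma_x\ge2M\epsilon$, the interval $[\sigma_x/2,\sigma_x]$ contributes at least $c_H|D\eta(x)|^{2+1/k}$ to the inner integral. Otherwise $|D\eta(x)|\le C_H\epsilon^k$. Since $\pi$ has mass at most $H$ and $kp=2k+1$, the result follows. □

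**Lemma 4.5.** *In the setting of Theorem 3.2, there are three coordinates, and constants $c_0>0$, $K\ge2$, $M\ge1$ depending only on $m$, with the following property. Suppose no weight is $\epsilon$-misleading. Then for each of these coordinates $i$ and each dyadic $\sigma\in[M\epsilon,1/4]$, there is a function $\eta_\sigma$, affine in the other coordinates when $x_i$ is fixed, such that*
$$\mu\{|\eta-\eta_\sigma|\ge K\sigma\}\le(\epsilon/\sigma)^3 .$$

*Proof.* Call $i$ *decisive* if $h$ agrees with a sign-valued function of $x_i$ outside mass $m/4$. Two such functions of different coordinates would disagree with probability at most $m/2$. By independence, they would also disagree with probability at least $3m/4$. So at most one coordinate is decisive, and we choose three that are not.

Let $i$ be one of them. For $|t|\le1-\epsilon$, put $s=x_i-t$ and $S=\{|s|\le\epsilon\}$. For either sign, $\mu\{\pm hs\le-m/8\}\ge m/8$. Write $q\in V_1$ as $a(q)s+q^\flat$, where $q^\flat$ does not depend on $x_i$. Then
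$$[q]^2:=\epsilon^{-3}\int_Sq^2\,d\mu=a(q)^2/3+\|q^\flat\|_2^2/\epsilon^2 .$$
Below, $C$ denotes absolute constants.

**The leading coefficient.** Let $\frac12\mathbb 1_S\le w\le\frac34$ with $\int w\,d\mu\le2\epsilon$, and let $g$ be its fit. From $\int wg^2\,d\mu\le2\epsilon$ we get $\|g^\flat\|_2\le2$. We claim that $|a(g)|\le A$ for a large constant $A=A(m)$.

Otherwise, Chebyshev's inequality gives a set $T$ of mass at least $m/16$ on which $hg\le-|a(g)|m/16$. Add $b\epsilon^3\mathbb 1_T$ to $w$. The change $e$ in the fit satisfies $\frac12[e]^2\le b\|\eta-g\|_2\|e\|_2$, so $\|e\|_2\le Cb|a(g)|$. For small $b=b(m)$, the new fit still errs on half of $T$. For small $c_0$ the new weight is misleading, which proves the claim.

**The residual.** Let $r=\eta-f_S$ and $Z=\{\sigma\le|s|\le2\sigma\}$. Let $\theta\le1/4$ be a small absolute constant, and set $M=1/\theta$. We claim that
$$\mu(Z\cap\{|r|\ge K\sigma\})\le2\theta\epsilon^3/\sigma^2.\tag{7}$$

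Otherwise this set has a subset $E$ of mass $\theta\epsilon^3/\sigma^2$ on which $rs$ has one sign. Independence of the coordinates gives $\int_Z(q^\flat)^4d\mu\le C\sigma\|q^\flat\|_2^4$. By Hölder's inequality and $\sigma\ge\epsilon/\theta$,
$$\int_E|q|\,d\mu\le C[q]\big(\sigma\mu(E)+\epsilon\sigma^{1/4}\mu(E)^{3/4}\big)\le C[q]\,\theta\epsilon^3/\sigma .$$
Put $v=K\sigma\mathbb 1_E/(4|r|)\le1/4$, and let $f_S+e$ be the fit of $\frac12\mathbb 1_S+v$. The normal equations (6) with $q=e$ give $[e]\le CK\theta$. With $q=s$, they give
$$|a(e)|\,\epsilon^3/6\ge K\theta\epsilon^3/4-CK\theta^2\epsilon^3 .$$
For small $\theta$ and large $K$, this yields $|a(e)|>2A$. But both $f_S$ and $f_S+e$ have leading coefficient at most $A$ in absolute value. This proves (7).

Finally, partition the range of $x_i$ into $2/\sigma$ intervals of length $\sigma$. Each corresponding slice lies in $Z$ for some $|t|\le1-\sigma$. Define $\eta_\sigma$ on that slice to be the associated $f_S$, and sum (7) over the slices. □
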